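# Optimal normal approximation for a regularised estimator of the tail index of Pareto-type distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ocran, Minkah, Kallah-Dagadu and Doku-Amponsah state a $N(0,\gamma^2)$ limit for a regularised estimator of the tail index $\gamma$. They assume that the standardised bias $\sqrt k\,b(n/k)$ vanishes and that the second-order parameter is estimated consistently. We construct a regularised weighted least squares estimator which needs neither assumption. Under the second-order condition alone, we bound the relative error of its normal approximation up to deviations of order $\sqrt k$. This gives a Berry–Esseen bound, and moderate deviations with an estimated bias correction. Over a class containing the Burr and Fréchet laws, and in the range where bias correction is needed, we also find the smallest approximation error that any estimator can achieve, with its exact constant. The proposed estimator attains it, both in Kolmogorov distance and in the tails.

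**Keywords and Phrases:** Tail index; bias reduction; regularisation; Berry–Esseen bound; moderate deviations; minimax lower bound.

**MSC 2020:** 62G32, 60F10, 62C20.

## 1. Introduction

Insurance claims, financial losses and file sizes are commonly modelled by Pareto-type distributions. A distribution function $F$ on $(0,\infty)$ is of this type if its tail quantile function $U(t)=F^{\leftarrow}(1-1/t)$ has the form

$$U(t)=t^{\gamma}\ell(t),$$

with $\ell$ slowly varying and tail index $\gamma>0$. Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of an i.i.d. sample from $F$. Semi-parametric estimators of $\gamma$ are indexed by an integer $k$, and all limits below are taken under the following condition.

- **Assumption 1:** $k\to\infty$ and $k/n\to0$ as $n\to\infty$.

The Hill estimator [1] has asymptotic variance $\gamma^2/k$. Its bias has the order of $b_{n,k}=b(n/k)$, where $b$ is the second-order rate function of Section 2. The corrected Hill estimator [2] removes the leading bias and keeps the variance. It assumes that $b$ is asymptotically a power, and it needs sufficiently accurate external estimates of the second-order parameters. Under a third-order condition, its normal limit extends to sequences with $\sqrt k|b_{n,k}|\to\infty$ [3]. Zhou [4] recently obtained uniformly valid confidence sets in this range. These are limit theorems, without a rate for the distributional error.

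More is known for the uncorrected Hill estimator, whose coverage errors and Edgeworth expansions are given in [5, 6]. Gösgens, van Parys and Zwart [7] prove its moderate deviations at scales much larger than $|b_{n,k}|+k^{-1/2}$. They reach the scale $|b_{n,k}|$ by subtracting the true, unknown bias, and they point out that estimated corrections are considerably harder to analyse.

Our starting point is the main theorem of Ocran et al. [8], which asserts a $N(0,\gamma^2)$ limit when $\sqrt k\,b_{n,k}\to0$. With a different regularisation, we improve it in three ways.

1. The limit holds whenever $\sqrt k\,b_{n,k}$ is bounded, and also beyond that range. No external estimator, power form of $b$ or third-order condition is needed.
2. Convergence in distribution is strengthened to a bound on the relative error of both tails (Theorem 3).
3. When the residual bias is the leading source of error, no estimator has a better worst-case normal approximation, even by a constant factor (Theorem 5).

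The last two are the main contribution. We know of no earlier results of either kind for a tail index estimator with an estimated bias correction.

## 2. Estimation Methods

We use the standard second-order condition. As in the construction of [8], the second-order parameter is negative.

- **Assumption 2:** There are $\rho<0$ and a function $b$, eventually of constant sign, such that for all $y>0$,
$$\lim_{t\to\infty}\frac{\log\ell(ty)-\log\ell(t)}{b(t)}=\frac{y^\rho-1}{\rho}.$$

Write $a=-\rho$. By [9, Theorem B.2.2], Assumption 2 implies

$$\log U(t)=c_0+\gamma\log t+g(t),\qquad g(t)\sim b(t)/\rho,$$

where $c_0$ is a constant and $|g|$ is regularly varying with index $-a$. Call a positive nonincreasing function $B$ with limit zero a *remainder function* if, for some $C_0$ and all large $t$,

$$\sup_{y\ge1}\Big|\frac{g(ty)}{g(t)}-y^{-a}\Big|\le B(t),\qquad B(t/2)\le C_0B(t),\qquad B(\sqrt t)^2\le C_0B(t).\tag{1}$$

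A remainder function always exists. Indeed, the supremum $B_0(t)$ in (1) tends to zero, because regular variation with a negative index holds uniformly in $y\ge1$. For a large $t_0$, take

$$B(t)=\sup_{u\ge t_0}\,\{B_0(u)+1/u\}\min(1,\log u/\log t).$$

This decreases to zero, and $B(t/2)\le B(\sqrt t)\le2B(t)$ for $t\ge4$.

The scaled log-spacings

$$T_j=j(\log X_{n-j+1,n}-\log X_{n-j,n}),\qquad 1\le j<n,$$

approximately follow a regression model with mean $\gamma+b_{n,k}(j/k)^a$ and variance $\gamma^2$ [10, 11]. Buitendag et al. [12] put a ridge penalty $\lambda$ on the slope, and [8] adds weights which are asymptotically constant. In this model, with $S_1=1/(1+a)$ and $S_2=a^2/\{(1+2a)(1+a)^2\}$, the ridge intercept has first-order bias and variance

$$b_{n,k}\frac{S_1\lambda}{\lambda+S_2}\qquad\text{and}\qquad\frac{\gamma^2}{k}\Big\{1+\frac{S_1^2S_2}{(\lambda+S_2)^2}\Big\}.$$

The variance stated in [8] therefore corresponds to $\lambda\to\infty$, where all of Hill's bias remains. For this reason we penalise the weights rather than the slope. No result of [8] is used below.

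### 2.1 The proposed estimator

Fix $q>1$. The choice $q=2$ suits the usual parametric families. Unmarked integrals and the norm $\|\cdot\|$ refer to $L^2(0,\infty)$. Let $K_a$ minimise $\int|K(v)|v^{qa}\,dv$ subject to

$$\int K=1,\qquad\int K(v)v^a\,dv=\int K(v)v^a\log v\,dv=0,\qquad\int K^2=1,\tag{2}$$

and let $J(a)$ be the minimum. Lemma 1 shows that $K_a$ exists and is unique. Equivalently, $K_a$ minimises

$$\int K^2+\lambda\int|K(v)|v^{qa}\,dv\tag{3}$$

under the three linear constraints, with $\lambda$ chosen to give Hill's variance.

To estimate $a$, put $k_1=\lfloor\sqrt{nk}/\log(n/k)\rfloor$ and

$$Q_i=\log X_{n-2^ik_1+1,n}\quad(0\le i\le3),\qquad D_i=Q_i-2Q_{i+1}+Q_{i+2}\quad(i=0,1).$$

These are defined once $n/k$ is large. Set

$$\hat a=\max\Big\{\log_2\Big|\frac{D_1}{D_0}\Big|,\ \frac{\log\{(Q_0-Q_2)/|D_0|\}}{2\log(n/k_1)}\Big\},\tag{4}$$

with $\hat a=1$ if $D_0=0$ or the maximum is not positive. The second entry keeps $\hat a$ away from zero, so no prior bound on $\rho$ is needed. The proposed estimator is

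$$\hat\gamma=\sum_{j=1}^{n-1}w_jT_j,\qquad w_j=\int_{(j-1)/k}^{j/k}K_{\hat a}(v)\,dv.\tag{5}$$

Several ingredients are known. Kernel estimators of $\gamma$ go back to [13]. The covariate $v^a\log v$ is the score for $\rho$ in [11] and is also projected out in [4]. Estimating $\rho$ at a higher level $k_1$ follows [2]. The form of $K_a$ is that of Sacks and Ylvisaker [14], and its link with least favourable pairs is the duality of [15, 16], brought to tail estimation by Drees [17]. Minimax accuracy of confidence statements has been studied in other models in [18, 19].

#### 2.1.1 Asymptotic Properties of the Proposed estimator

Write $[y]_c=\operatorname{sign}(y)(|y|-c)_+$ for soft thresholding.

**Lemma 1.** There are $p_0>0$, $p_1$ and $p_2$, continuous in $a$, such that

$$K_a=h_a/\|h_a\|,\qquad h_a(v)=[P_a(v)]_{v^{qa}},\qquad P_a(v)=p_0+p_1v^a+p_2v^a\log v.$$

Moreover, $J(a)=p_0-\|h_a\|>0$. For each $a_0>0$ there is $R\ge1$ such that every $K_a$ with $a\ge a_0$ vanishes on $[R,\infty)$ and has total variation at most $R$.

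Thus, when its support lies within the sample, (5) is a weighted least squares intercept. The response is $T_{\lceil kv\rceil}$, the covariates are $v^{\hat a}$ and $v^{\hat a}\log v$, and the weight function is $(1-v^{q\hat a}/|P_{\hat a}(v)|)_+$.

Represent $X_{n-j+1,n}=U(1/\xi_j)$, where $\xi_1<\dots<\xi_n$ are uniform order statistics. The binomial Chernoff bound gives

$$\mathbb P(|\log(n\xi_j/j)|>y)\le2e^{-jy^2/3},\qquad0\le y\le1.\tag{6}$$

Hence $N=\sqrt{k_1}\max_{0\le i\le3}|\log\{n\xi_{2^ik_1}/(2^ik_1)\}|$ satisfies

$$\mathbb P(N^2>y)\le8e^{-y/3},\qquad0\le y\le k_1.\tag{7}$$

**Lemma 2.** Under Assumption 2 there are $a_0,C>0$ such that, if $k\ge C$, $n/k\ge C$ and $N^2\le k$, then $\hat a\ge a_0$ and

$$\min\{1,(\hat a-a)^2\}\le C\Big\{B(n/k_1)^2+\frac{N^2}{k|b_{n,k}|}\Big\}.$$

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Put

$$Z=\sqrt k(\hat\gamma-\gamma)/\gamma,\qquad\Delta=\sqrt k\,|b_{n,k}|\,B(n/k).$$

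**Theorem 3.** Let Assumption 2 hold and let $B$ be any remainder function. There are $c,C>0$, depending only on $F,b,B,q$, such that the following holds when $k\ge C$ and $n/k\ge C$. For either sign and every $0\le x\le c\sqrt k$ with $\Delta\le c(1+x)$,

$$\Big|\log\frac{\mathbb P(\pm Z>x)}{\bar\Phi(x)}\Big|\le C\Big\{\frac{(1+x)^3}{\sqrt k}+(1+x)^2|b_{n,k}|+(1+x)\Delta\Big\}.\tag{8}$$

Furthermore,

$$\sup_{y\in\mathbb R}|\mathbb P(Z\le y)-\Phi(y)|\le C\big(k^{-1/2}+|b_{n,k}|+\Delta\big).\tag{9}$$

**Corollary 4.** Let Assumptions 1 and 2 hold.

(i) If $\Delta\to0$, and in particular if $\sqrt k\,b_{n,k}=O(1)$, then $\sqrt k(\hat\gamma-\gamma)\to_dN(0,\gamma^2)$.

(ii) Let $\theta_n\to0$ and $\sqrt k\,\theta_n\to\infty$. If $b_{n,k}B(n/k)=o(\theta_n)$, and in particular if $b_{n,k}=O(\theta_n)$, then
$$\log\mathbb P\{\pm(\hat\gamma/\gamma-1)>\theta_n\}\sim-k\theta_n^2/2.$$

*Proof.* Since $B(n/k)\to0$, part (i) follows from (9), and part (ii) from (8) with $x=\sqrt k\,\theta_n$. ∎

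We now compare $\hat\gamma$ with all other estimators. Fix $0<a_1<a_2$, $L>0$ and $\beta_0>1$. Let $\mathcal F$ consist of the distributions for which $\log U$ is locally absolutely continuous on $[2,\infty)$ and, almost everywhere there,

$$\frac{tU'(t)}{U(t)}=\gamma\{1+\beta t^{-a}+r(t)\},\qquad|r(t)|\le Lt^{-qa}.\tag{10}$$

Here $\gamma>0$, $a=a_F\in[a_1,a_2]$ and $1/\beta_0\le|\beta|\le\beta_0$. Define

$$\Delta^*(a)=LJ(a)\sqrt k\,(k/n)^{qa}.$$

Let $\tilde\gamma$ be any estimator based on the whole sample, possibly randomised, and put $\tilde Z=\sqrt k(\tilde\gamma-\gamma)/\gamma$. We measure the error of its normal approximation by

$$d_K(\tilde\gamma,F)=\sup_y|\mathbb P_F(\tilde Z\le y)-\Phi(y)|,\qquad e_x(\tilde\gamma,F)=\max_\pm\sup_{0\le y\le x}\Big|\log\frac{\mathbb P_F(\pm\tilde Z>y)}{\bar\Phi(y)}\Big|.$$

**Theorem 5.** Let Assumption 1 hold. The conditions in (i) and (ii) are understood uniformly in $a\in[a_1,a_2]$.

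(i) If $\Delta^*(a)\to0$ and $k^{-1/2}+(k/n)^a=o(\Delta^*(a))$, then
$$\inf_{\tilde\gamma}\sup_{F\in\mathcal F}\frac{d_K(\tilde\gamma,F)}{\Delta^*(a_F)}\longrightarrow\frac1{\sqrt{2\pi}}.$$

(ii) If $x\to\infty$, $\Delta^*(a)=o(x)$ and $x^2k^{-1/2}+x(k/n)^a=o(\Delta^*(a))$, then
$$\inf_{\tilde\gamma}\sup_{F\in\mathcal F}\frac{e_x(\tilde\gamma,F)}{x\,\Delta^*(a_F)}\longrightarrow1.$$

(iii) An estimator with $\sup_{F\in\mathcal F}d_K(\tilde\gamma,F)\to0$ exists if and only if $\Delta^*(a_1)\to0$.

The estimator $\hat\gamma$, which does not depend on $a_1,a_2,L,\beta_0$ or $x$, attains the limits in (i) and (ii) and serves in (iii).

For $q=2$, the conditions of (i) amount to $\sqrt k\,(k/n)^a\to\infty$ and $\sqrt k\,(k/n)^{2a}\to0$. So (i) covers the whole range in which Hill's standardised bias diverges and a uniform centred normal limit is still possible. The threshold in (iii) parallels the one found for confidence sets in [4].

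The proofs need two more lemmas. For $m<n$ and $w\in\mathbb R^m$, set $w_0=w_{m+1}=0$, $\zeta_j=\xi_j/\xi_{m+1}$ and

$$\Psi(w,\sigma)=\sum_{j=1}^mjw_j(\zeta_j^\sigma-\zeta_{j+1}^\sigma).$$

By Rényi's representation, the variables $E_j=j\log(\xi_{j+1}/\xi_j)$, $j\le m$, are i.i.d. standard exponential and independent of $\xi_{m+1},\dots,\xi_n$.

**Lemma 6.** Let $\sigma>0$, $k\le m\le2Rk$ and $1\le s\le k$. There is an event $H$, not depending on $\sigma$ or $w$, with $\mathbb P(H^c)\le2me^{-s}$ and the following property. If $\sum_{j=1}^{m+1}|w_j-w_{j-1}|\le2R/k$, then on $H$,

$$\Psi(w,\sigma)=-\sigma\sum_{j=1}^mw_j(j/m)^\sigma+\sum_{j=1}^m\psi_j(E_j-1)+O(s/k).$$

The $\psi_j$ depend only on $w$ and $\sigma$ and are $O(1/k)$. The second sum is $O(\sqrt{s/k})$ on $H$. For fixed $R$, the constants are uniform for $\sigma$ in compact subsets of $(0,\infty)$.

The last lemma is a form of Cramér's classical theorem.

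**Lemma 7.** There is an absolute $c>0$ such that, if $\sum c_j^2=1$, $\max|c_j|\le\epsilon\le c$ and $-2\le y\le c/\epsilon$, then

$$\mathbb P\Big(\sum c_j(E_j-1)>y\Big)=\bar\Phi(y)\exp\{O((1+|y|)^3\epsilon)\}.$$

**Remark 8.** Like the corrected Hill estimator, $\hat\gamma$ uses more than $k$ order statistics, and $k$ fixes its variance. The variance $\gamma^2/k$ is thus a normalisation. The content of the theorems is the accuracy that can be reached at that variance.

## 3. Applications

Consider the two families studied in [8]. For the Burr XII law $1-F(x)=(1+x^\tau)^{-\xi}$ and the Fréchet law respectively,

$$\frac{tU'(t)}{U(t)}=\frac{\gamma}{1-t^{-1/\xi}}\qquad\text{and}\qquad\frac{tU'(t)}{U(t)}=\gamma\Big\{1+\frac1{2t}+O(t^{-2})\Big\}.$$

Both satisfy (10) with $q=2$, where $a=1/\xi$ and $a=1$ respectively. We may take $B(t)=Ct^{-a}$. The middle terms of (8) and (9) are then absorbed by the other two, by the inequality of arithmetic and geometric means.

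For the Fréchet law, the condition of [8] is $k=o(n^{2/3})$. Our Kolmogorov error is $O(k^{-1/2}+k^{5/2}n^{-2})$, which vanishes for $k=o(n^{4/5})$. At $k\asymp n^{2/3}$ it is $O(n^{-1/3})$, whereas the error of the Hill estimator does not tend to zero.

Theorem 3 also gives confidence bounds with very small failure probabilities. Let $\bar\Phi(x)=\alpha$ with $1\le x<\sqrt k$. The upper bound $\hat\gamma/(1-x/\sqrt k)$ falls below $\gamma$ exactly when $Z<-x$. In both families, this event has probability $\alpha(1+o(1))$ provided

$$x=o\big(\min\{k^{1/6},\ k^{-1/2}(n/k)^{2a}\}\big).$$

For the Fréchet law with $k\asymp n^{2/3}$, this permits $\log(1/\alpha)=o(n^{2/9})$.

## 4. Conclusion

Regularising the weights of the log-spacings gives an estimator with the following properties.

- It is asymptotically $N(0,\gamma^2)$ under the second-order condition alone whenever $\sqrt k\,b_{n,k}$ is bounded.
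- It satisfies Berry–Esseen and Cramér-type bounds although $\rho$ is estimated.
- In the ranges of Theorem 5, its normal approximation is asymptotically minimax, including the constant.

The exact constants require $q$ to match the class and $\beta$ to stay away from zero. We do not claim that the first two terms of (8) are minimax. The case $\rho=0$, the data-driven choice of $k$ and finite-sample performance are not studied here.

## 5. Proofs

Replacing the observations by their $1/\gamma$-th powers leaves $\hat a$ and $Z$ unchanged. We therefore take $\gamma=1$ in all upper bounds. Constants may change from line to line.

**Proof of Lemma 1.** For $\theta\in\mathbb R^2$ and $0\le\epsilon\le1/a_0$, put $\Pi_\theta(z)=1+\theta_1z+\theta_2z\log z$, $H_\theta(z)=[\Pi_\theta(z)]_{z^q}$ and

$$V(\epsilon,\theta)=\int\{H_\theta(z)^2-\mathbf 1_{z\le1}\}z^{\epsilon-1}\,dz.$$

For bounded $\theta$, the $H_\theta$ have uniformly bounded support and variation, and $H_\theta(z)=1+O(z|\log z|)$ at zero. Hence $V$ is finite, jointly continuous and differentiable in $\theta$. It is convex in $\theta$. The convexity is strict because, for small $z$, two distinct $\Pi_\theta$ differ and both exceed $z^q$.

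Since $H_\theta^2\ge2(\Pi_\theta-z^q)-1$, the integral over $(0,1]$ is at least $-C(1+|\theta|)$. The integral over $[1,2]$ is at least $c|\theta|^2-C$, and the rest is nonnegative. These bounds are uniform in $\epsilon$. So there is a unique minimiser $\theta(\epsilon)$, which is bounded and continuous on $[0,1/a_0]$.

Let $h^\circ(v)=H_{\theta(1/a)}(v^a)$. After the substitution $z=v^a$, the first-order conditions say that $h^\circ$ is orthogonal to $v^a$ and $v^a\log v$. Consequently

$$\int h^\circ=\int h^\circ(v)\,\Pi_{\theta(1/a)}(v^a)\,dv\ge\|h^\circ\|^2.$$

Uniformly in $a\ge a_0$, the function $h^\circ$ has bounded support and variation and exceeds $1/2$ on a fixed interval $[0,v_0]$. Thus $\|h^\circ\|$ and $\kappa=(\|h^\circ\|/\int h^\circ)^2$ are bounded away from zero and infinity.

Set $h_a(v)=\kappa^{qa}h^\circ(v/\kappa)$. This has the stated form, with $p_0=\kappa^{qa}$. Its normalised version $\kappa^{-1/2}h^\circ(v/\kappa)/\|h^\circ\|$ satisfies (2) and the uniform bounds.

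Finally, $|P_a-h_a|\le v^{qa}$. So any $K$ which satisfies the linear constraints and makes (3) finite obeys

$$p_0=\int KP_a\le\|h_a\|\,\|K\|+\int|K(v)|v^{qa}\,dv.$$

When $\|K\|=1$, equality holds exactly for $K=h_a/\|h_a\|$. This proves optimality, uniqueness and the formula for $J(a)$. Using $2\|K\|\le1+\|K\|^2$ gives the characterisation (3), with $\lambda=2/\|h_a\|$. ∎

**Proof of Lemma 2.** Put $t_1=n/k_1$, $\nu=N/\sqrt{k_1}$ and $\omega=B(t_1)+\nu/|g(t_1)|$. For large $n/k$ we have $\nu\le\sqrt{k/k_1}\le t_1^{-1/5}$. Applying (1) at $t_1/32$ gives

$$Q_i=c_0+\log t_1-i\log2+g(t_1)\{2^{ia}+O(B(t_1))\}+O(\nu).$$

Therefore $Q_0-Q_2=\log4+o(1)$ and

$$D_i=g(t_1)\{(2^a-1)^22^{ia}+O(\omega)\}.$$

In particular, $|D_0|\le C(|g(t_1)|+t_1^{-1/5})$. Since $|g(t_1)|=t_1^{-a+o(1)}$, the second entry of (4) eventually exceeds $a_0=\min(a,1/5)/3$. The default value $1$ also exceeds $a_0$.

If $\omega$ is below a small constant, the two entries of (4) are $a+O(\omega)$ and $a/2+o(1)$, so $\hat a=a+O(\omega)$. Hence $\min(1,|\hat a-a|)\le C\omega$ in every case. The lemma follows because

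$$\frac{k_1g(t_1)^2}{k|b_{n,k}|}=(n/k)^{1/2+o(1)}\ge1.\qquad∎$$

**Proof of Lemma 6.** Put

$$d_j=jw_j-(j-1)w_{j-1}=j(w_j-w_{j-1})+w_{j-1}.$$

Summation by parts gives $\Psi=\sum_{j=1}^{m+1}d_j\zeta_j^\sigma$. The hypothesis implies $|w_j|\le C/k$, and hence

$$\sum_{j\le i}|d_j|\le\frac{Ci}k,\qquad\sum_{j\le m}\frac{|d_j|}j\Big(\frac jm\Big)^\sigma\le\frac Ck.\tag{11}$$

Write $\zeta_j=e^{-\mu_j-A_j}$, where $\mu_j=\sum_{i=j}^m1/i$ and $A_j=\sum_{i=j}^m(E_i-1)/i$. Let

$$H=\{|A_j|\le2\sqrt{s/j}+s/j\text{ for all }j\le m\}.$$

Bernstein's inequality, with variance factor $2/j$ and scale $1/j$, gives $\mathbb P(H^c)\le2me^{-s}$.

We have $0\le\mu_j-\log(m/j)\le1/j$ for $j\le m$. On $H$, use Taylor's formula for $j\ge s$ and the bound $\zeta_j\le1$ for $j<s$. This gives

$$|\zeta_j^\sigma-e^{-\sigma\mu_j}(1-\sigma A_j)|\le2\cdot\mathbf 1_{j<s}+C(j/m)^\sigma s/j.$$

The error is zero for $j=m+1$. By (11), these errors contribute $O(s/k)$ to $\Psi$. The constant part is

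$$\sum_{j=1}^{m+1}d_je^{-\sigma\mu_j}=\sum_{j=1}^mw_je^{-\sigma\mu_j}j(1-e^{\sigma/j})=-\sigma\sum_{j=1}^mw_j(j/m)^\sigma+O(1/k).$$

The linear part $-\sigma\sum_jd_je^{-\sigma\mu_j}A_j$ equals $\sum_i\psi_i(E_i-1)$, where

$$\psi_i=-\frac\sigma i\sum_{j\le i}d_je^{-\sigma\mu_j}=O(1/k).$$

On $H$, its modulus is at most $C\sum_j|d_j|(j/m)^\sigma(\sqrt{s/j}+s/j)$. This is $O(\sqrt{s/k})$ by (11) and the Cauchy–Schwarz inequality. ∎

**Proof of Lemma 7.** Let $S=\sum c_j(E_j-1)$. For $y\le0$, use the Berry–Esseen theorem. For $y>0$, let $\kappa(u)=\log\mathbb Ee^{uS}$. If $0\le u\epsilon\le1/2$, then

$$\kappa''(u)=\sum c_j^2(1-uc_j)^{-2}=1+O(u\epsilon).$$

So the solution of $\kappa'(u)=y$ satisfies $u=y+O(y^2\epsilon)$ and $\kappa(u)-uy=-y^2/2+O(y^3\epsilon)$.

After tilting by $e^{uS}$, the $E_j$ are independent exponentials with means in $[2/3,2]$. By the Berry–Esseen theorem, the tilted law of $S-y$ is within Kolmogorov distance $C\epsilon$ of $N(0,\kappa''(u))$. With $M(y)=e^{y^2/2}\bar\Phi(y)$, it follows that

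$$\mathbb P(S>y)=e^{\kappa(u)-uy}\big\{M\big(u\sqrt{\kappa''(u)}\big)+O(\epsilon)\big\}.$$

The claim follows because $1/M(y)=O(1+y)$ and $|(\log M)'|\le1$ on $[0,\infty)$. ∎

**Proof of Theorem 3.**

*Step 1: decomposition.* Take $a_0$ from Lemma 2 and the corresponding $R$ from Lemma 1. Put

$$m=\lceil Rk\rceil,\qquad z=1+x,\qquad s=2z^2+2\log k,\qquad\eta=z^3k^{-1/2}+z^2|b_{n,k}|.$$

Choose $c$ small and $k$, $n/k$ large, so that $3s\le k$ and $m<k_1$. The constants below do not increase when $c$ is decreased.

Let $\mathcal G$ be the $\sigma$-field generated by $\xi_{m+1},\dots,\xi_n$. Then $\hat a$, $N$ and the weights are $\mathcal G$-measurable, and so is the event

$$G=\Big\{N^2\le3s,\ \Big|\log\frac{n\xi_{m+1}}{m+1}\Big|\le\sqrt{3s/k}\Big\}.$$

By (6), (7) and Lemma 6,

$$\mathbb P((G\cap H)^c)\le Ck^{-1}e^{-2z^2}.\tag{12}$$

On $G$, Lemmas 1 and 2 show that the weights vanish beyond $m$ and satisfy the hypothesis of Lemma 6. By (2) and the bound on the variation of $K_{\hat a}$,

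$$\sum w_j=1,\qquad k\sum w_j^2=1+O(1/k),\qquad\sum w_j(j/k)^a=\int K_{\hat a}(v)v^a\,dv+O(1/k).$$

The last integral is $O(\min\{1,(\hat a-a)^2\})$. To see this, expand $v^a$ in the exponent about $\hat a$ and use both orthogonality relations in (2).

Let $g_*$ be any $\mathcal G$-measurable variable which is $O(|b_{n,k}|)$ on $G$. With $d_j$ as in the proof of Lemma 6, we have on $G$

$$\hat\gamma=\sum_{j=1}^mw_jE_j+g_*\Psi(w,a)+\mathcal R,\qquad\mathcal R=\sum_{j=1}^{m+1}d_j\{g(1/\xi_j)-g_*\zeta_j^a\}.$$

Define $S=\sqrt k\sum_{j\le m}(w_j+g_*\psi_j)(E_j-1)$. Lemmas 2 and 6 give, on $G\cap H$,

$$|Z-S|\le\sqrt k|\mathcal R|+C\sqrt k|b_{n,k}|B(n/k_1)^2+\vartheta,\qquad\vartheta=C\Big\{\frac{N^2+z^2}{\sqrt k}+|b_{n,k}|\Big\}.\tag{13}$$

For small $c$ and large $k$ and $n/k$, we have $\vartheta\le z/2$ on $G$.

*Step 2: tail probabilities.* Suppose that a number $\bar\Delta\le z/2$ bounds the sum of the first two terms on the right of (13) on $G\cap H$. We show that

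$$\bar\Phi(x+\bar\Delta)e^{-C\eta}\le\mathbb P(\pm Z>x)\le\bar\Phi(x-\bar\Delta)e^{C\eta}.\tag{14}$$

Given $\mathcal G$, and on $G$, the sum $S$ has coefficients $O(k^{-1/2})$ and variance $1+O(|b_{n,k}|+1/k)$. We shall use the bound

$$|(\log\bar\Phi)'(y)|\le1+y_+.\tag{15}$$

Lemma 7 and (15) yield $\mathbb P(\pm S>y\mid\mathcal G)=\bar\Phi(y)e^{O(\eta)}$ for $-1\le y\le2z$. Apply this at $y=x-\bar\Delta-\vartheta$ and at $y=x+\bar\Delta+\vartheta$. By (15), removing $\vartheta$ from the argument of $\bar\Phi$ changes the logarithm by at most $C\eta+uN^2$, where $u=Cz/\sqrt k$.

The number $u$ is small, so $|e^{\pm uN^2}-1|\le uN^2e^{N^2/6}$. By (7) and (12),

$$\mathbb E(e^{\pm uN^2};G)=1+O(u+1/k)=e^{O(\eta)}.$$

Integrating over $G$ gives (14) up to the additive error (12). We may assume $C\eta\le z^2/4$. Since $x+\bar\Delta\le3z/2$, both bounds in (14) then exceed a constant times $e^{-3z^2/2}$. The additive error is therefore a relative error $O(1/k)$, and (14) follows.

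*Step 3: Kolmogorov distance.* Suppose that one number $\bar\Delta\le1/2$ works in Step 2 for all $x\le2\sqrt{\log k}$. For these $x$, (14) gives

$$|\mathbb P(\pm Z>x)-\bar\Phi(x)|\le\bar\Delta/\sqrt{2\pi}+C\eta\,e^{z^2/4}\,\bar\Phi(x-1/2).$$

For larger $x$, both probabilities are $O(k^{-1/2})$, by monotonicity and (14) at $2\sqrt{\log k}$. Hence

$$\sup_y|\mathbb P(Z\le y)-\Phi(y)|\le\bar\Delta/\sqrt{2\pi}+C(k^{-1/2}+|b_{n,k}|).\tag{16}$$

*Step 4: the remainder.* Take $g_*=g(1/\xi_{m+1})$. On $G$ we have $1/\xi_{m+1}\asymp n/k$, so $g_*=O(|b_{n,k}|)$. Then (1) and (11) give $\sqrt k|\mathcal R|\le C\Delta$. Also,

$$B(n/k_1)^2\le B\big(\sqrt{n/k}\big)^2\le C_0B(n/k).$$

We may thus take $\bar\Delta=C\Delta$. Now (8) follows from (14) and (15). Inequality (9) follows from (16) when $C\Delta\le1/2$, and is trivial otherwise. ∎

**Proof of Theorem 5.** Write $\tau=k/n$.

*Step 1: upper bounds.* For $F\in\mathcal F$ with $\gamma=1$,

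$$g(t)=-\frac\beta at^{-a}-\int_t^\infty r(y)\frac{dy}y.$$

We can take $b(t)=\beta t^{-a}$ and $B(t)=Ct^{-(q-1)a}$, and all constants in the preceding proofs are then uniform over $\mathcal F$. So (9) proves sufficiency in (iii).

For (i) and (ii), repeat the proof of Theorem 3 with $g_*=-\beta\xi_{m+1}^a/a$. Then

$$\mathcal R=\sum_{j=1}^mjw_j\int_{\xi_j}^{\xi_{j+1}}r(1/u)\frac{du}u.$$

Lemma 6 also applies to the weights $|w_j|$. On $G\cap H$ it gives

$$|\mathcal R|\le-\frac L{qa}\xi_{m+1}^{qa}\Psi(|w|,qa)\le L\tau^{qa}\Big\{\int|K_{\hat a}(v)|v^{qa}\,dv+O\big(\sqrt{s/k}\big)\Big\}.$$

We need deviation levels up to $2\sqrt{\log k}$ in (i), and up to $x$ in (ii). In both cases $k\tau^{qa}\to\infty$, so eventually $k\tau^a\ge k^{1-1/q}$. In (ii) we also have $x^2=o(k\tau^{qa})$. Hence $s=o(k\tau^a)$, and Lemma 2 shows that $\hat a-a\to0$ uniformly on $G$. By Lemma 1, the expression in braces is $J(a)+o(1)$.

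The logarithm in the definition of $k_1$ ensures that $B(n/k_1)^2=o(\tau^{(q-1)a})$. We may therefore take

$$\bar\Delta=(1+o(1))\Delta^*(a),$$

uniformly over $\mathcal F$. The upper bound in (i) now follows from (16).

For (ii), let $0\le y\le x$. If $\bar\Delta\le(1+y)/2$, then (14) and (15) bound the absolute log-ratio at $y$ by

$$(1+x+\bar\Delta)\bar\Delta+C(x^3k^{-1/2}+x^2\tau^a)=(1+o(1))x\Delta^*(a).$$

Otherwise $\bar\Delta>1/2$ and $y<2\bar\Delta\le x$. Monotonicity and (14) at the level $2\bar\Delta$ then bound it by $C\bar\Delta^2=o(x\Delta^*(a))$.

*Step 2: two distributions in $\mathcal F$.* From now on, $p_0,p_1,p_2$, $h$ and $J$ are those of Lemma 1 at $a_1$. Let $0<L_n\le L$ and set

$$a=a_1+(\log\tau)^{-2},\qquad\delta=L_n\tau^{qa_1},\qquad\epsilon=\delta p_2\tau^{-a},\qquad a_\pm=a\pm\epsilon,\qquad\gamma_\pm=1\pm\delta p_0.$$

Since $|\epsilon|$ is bounded by a positive power of $\tau$, eventually $a_\pm\in[a_1,a_2]$. Moreover $\tau^{a_\pm}\sim\tau^{a_1}$, so $\Delta^*(a_\pm)\sim\Delta^*(a_1)$. For $0<u\le1$ and $v=u/\tau$, define

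$$f_\pm(u)=\gamma_\pm+(\tau^a\pm\delta p_1)v^{a_\pm},\qquad\Gamma_\pm(u)=1+u^a+\big[f_\pm(u)-1-u^a\big]_{\gamma_\pm L_nu^{qa_\pm}}.$$

Then $f_\pm(u)=\gamma_\pm(1+\beta_\pm u^{a_\pm})$ with $\beta_\pm\to1$, and $|\Gamma_\pm(u)-f_\pm(u)|\le\gamma_\pm Lu^{qa_\pm}$. Also,

$$\frac{f_\pm(u)-1-u^a}{\pm\delta}=p_0+p_1v^{a_\pm}+p_2\int_0^1v^{a\pm\epsilon z}\log v\,dz,$$

while the threshold divided by $\delta$ is $(1+o(1))v^{qa_\pm}$. These two functions converge to $P_{a_1}(v)$ and $v^{qa_1}$, uniformly on bounded sets. The second exceeds the modulus of the first for all $v$ beyond a fixed $R$. Hence

$$\Gamma_\pm(u)=1+u^a\pm\delta h_\pm(u/\tau),$$

where $h_\pm\to h$ uniformly, $h_\pm$ vanishes on $[R,\infty)$, and $h_\pm$ is Lipschitz in $\log v$ with a bounded constant. In particular, $\Gamma_\pm>0$ eventually. The formula

$$U_\pm(t)=\exp\int_{1/t}^1\Gamma_\pm(u)\frac{du}u$$

thus defines $F_\pm\in\mathcal F$ with tail indices $\gamma_\pm$.

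*Step 3: the likelihood ratio.* The two laws agree below their common quantile of upper probability $R\tau$. At a point above this quantile, write $1-F_\pm=R\tau e^{-y_\pm}$ and $y=y_-$. Put $G_\pm(y)=\Gamma_\pm(R\tau e^{-y})$ and $\tilde h(y)=h(Re^{-y})$.

The functions $G_\pm$ tend uniformly to one and have Lipschitz constants $o(1)$. They satisfy

$$G_+-G_-=2\delta(\tilde h+o(1)),\qquad\int_0^{y_+}G_+=\int_0^yG_-.$$

It follows that $y-y_+=2\delta\{\int_0^y\tilde h+o(y)\}$. The density of $\log X$ under $F_\pm$ is $R\tau e^{-y_\pm}/G_\pm(y_\pm)$. So $\Lambda=\log(dF_+/dF_-)$ satisfies, uniformly in $y\ge0$,

$$\Lambda=2\delta\Big\{\int_0^y\tilde h-\tilde h(y)+o(1+y)\Big\}.$$

Under $F_-$, the quantile is exceeded with probability $R\tau$, and $y$ is then standard exponential. Integration by parts gives

$$\int\Big(\int_0^y\tilde h-\tilde h(y)\Big)^2e^{-y}\,dy=\int\tilde h(y)^2e^{-y}\,dy=\|h\|^2/R.$$

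Consequently, for every $\alpha\ge1$ with $\alpha\delta\to0$,

$$\varsigma^2:=n\mathbb E_-\Lambda^2\sim4k\delta^2\|h\|^2,\qquad n\mathbb E_-\big(|\Lambda|^3e^{3\alpha|\Lambda|}\big)=O(k\delta^3).\tag{17}$$

*Step 4: lower bounds in (i) and (iii).* Suppose that $\sqrt k\,\delta\to0$, and let $Y_i=e^{\Lambda(X_i)}-1$. Under $F_-$ these variables are centred. By (17), $n\mathbb E_-Y_1^2\sim\varsigma^2$ and $n\mathbb E_-|Y_1|^3=o(\varsigma^3)$. So $\sum Y_i/\varsigma$ is bounded in $L^2$ and, by Lyapunov's theorem, asymptotically standard normal. Further,

$$\mathbb E_-\Big\{\prod(1+Y_i)-1-\sum Y_i\Big\}^2=(1+\mathbb E_-Y_1^2)^n-1-n\mathbb E_-Y_1^2=O(\varsigma^4).$$

The total variation distance between the two sample laws is therefore

$$\tfrac12\mathbb E_-\Big|\prod(1+Y_i)-1\Big|\sim\frac{\varsigma}{\sqrt{2\pi}}\sim\frac{2\|h\|\sqrt k\,\delta}{\sqrt{2\pi}}.$$

Under $F_\pm$, the event $\{\tilde\gamma\le1\}$ is $\{\tilde Z\le\mp\sqrt k\,\delta p_0/\gamma_\pm\}$. The normal approximations to its two probabilities differ by $(2p_0+o(1))\sqrt k\,\delta/\sqrt{2\pi}$. The true probabilities differ by at most the total variation distance. Since $J=p_0-\|h\|$, every estimator satisfies

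$$\max_\pm d_K(\tilde\gamma,F_\pm)\ge\frac{(J+o(1))\sqrt k\,\delta}{\sqrt{2\pi}}.\tag{18}$$

Taking $L_n=L$ proves (i).

For (iii), suppose that $\varepsilon_n=\sup_Fd_K(\tilde\gamma,F)\to0$, while $\Delta^*(a_1)$ stays away from zero along a subsequence. Along it, we can choose $L_n\le L$ with $\sqrt k\,\delta=\sqrt{\varepsilon_n}+1/n$. This contradicts (18).

*Step 5: lower bound in (ii).* Take $L_n=L$. The hypotheses give $\sqrt k\,\delta=o(x)$ and $x=o(\sqrt k)$. Let $e^*=\max_\pm e_x(\tilde\gamma,F_\pm)$. We may assume $e^*\le2Jx\sqrt k\,\delta=o(x^2)$, since otherwise there is nothing to prove.

Consider the event $A=\{\tilde\gamma>\gamma_-(1+x/\sqrt k)\}$. Under $F_-$ it is $\{\tilde Z>x\}$. Under $F_+$ it is $\{\tilde Z>x'\}$, where $x'=x-(2p_0+o(1))\sqrt k\,\delta\in[0,x]$. Hence $-\log\mathbb P_-(A)\sim x^2/2$ and

$$\log\frac{\mathbb P_+(A)}{\mathbb P_-(A)}\ge(2p_0+o(1))x\sqrt k\,\delta-2e^*.\tag{19}$$

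Put $\alpha=x/\varsigma$, so that $\alpha\to\infty$ and $\alpha\delta\to0$. Expand $e^{\alpha\Lambda}-1-\alpha(e^\Lambda-1)$ to second order, and use $\mathbb E_-e^\Lambda=1$ and (17). This gives

$$n\log\mathbb E_-e^{\alpha\Lambda}\le\tfrac12\alpha(\alpha-1)\varsigma^2+O(\alpha^3k\delta^3)=(\tfrac12+o(1))x^2.$$

By Hölder's inequality,

$$\log\frac{\mathbb P_+(A)}{\mathbb P_-(A)}\le\frac{-\log\mathbb P_-(A)+n\log\mathbb E_-e^{\alpha\Lambda}}{\alpha}\le(1+o(1))x\varsigma=(2\|h\|+o(1))x\sqrt k\,\delta.$$

Comparison with (19) yields $e^*\ge(J+o(1))x\sqrt k\,\delta=(1+o(1))x\Delta^*(a_1)$, which proves (ii). ∎

## References

[1] B. M. Hill, A simple general approach to inference about the tail of a distribution, Annals of Statistics 3 (1975) 1163–1174.

[2] F. Caeiro, M. I. Gomes, D. Pestana, Direct reduction of bias of the classical Hill estimator, REVSTAT 3 (2005) 113–136.

[3] F. Caeiro, M. I. Gomes, L. Henriques-Rodrigues, Reduced-bias tail index estimators under a third-order framework, Communications in Statistics – Theory and Methods 38 (2009) 1019–1040.

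[4] Z. Zhou, Honest confidence sets for the tail index under second-order bias of unknown exponent, arXiv:2612.08077 (2026).

[5] S. Cheng, L. Peng, Confidence intervals for the tail index, Bernoulli 7 (2001) 751–760.

[6] E. Haeusler, J. Segers, Assessing confidence intervals for the tail index by Edgeworth expansions for the Hill estimator, Bernoulli 13 (2007) 175–194.

[7] M. Gösgens, B. P. G. van Parys, B. Zwart, Large and moderate deviations for conservative tail-index estimation, arXiv:2609.31127 (2026).

[8] E. Ocran, R. Minkah, G. Kallah-Dagadu, K. Doku-Amponsah, Estimation of the tail index of Pareto-type distributions using regularisation, arXiv:2202.03319 (2022).

[9] L. de Haan, A. Ferreira, Extreme Value Theory: An Introduction, Springer, 2006.

[10] J. Beirlant, G. Dierckx, Y. Goegebeur, G. Matthys, Tail index estimation and an exponential regression model, Extremes 2 (1999) 177–200.

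[11] A. Feuerverger, P. Hall, Estimating a tail exponent by modelling departure from a Pareto distribution, Annals of Statistics 27 (1999) 760–781.

[12] S. Buitendag, J. Beirlant, T. de Wet, Ridge regression estimators for the extreme value index, Extremes 22 (2019) 271–292.

[13] S. Csörgő, P. Deheuvels, D. Mason, Kernel estimates of the tail index of a distribution, Annals of Statistics 13 (1985) 1050–1077.

[14] J. Sacks, D. Ylvisaker, Linear estimation for approximately linear models, Annals of Statistics 6 (1978) 1122–1137.

[15] D. L. Donoho, Statistical estimation and optimal recovery, Annals of Statistics 22 (1994) 238–270.

[16] M. G. Low, Bias-variance tradeoffs in functional estimation problems, Annals of Statistics 23 (1995) 824–835.

[17] H. Drees, Minimax risk bounds in extreme value theory, Annals of Statistics 29 (2001) 266–294.

[18] P. Hall, B.-Y. Jing, Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion, Annals of Statistics 23 (1995) 363–375.

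[19] S. Calonico, M. D. Cattaneo, M. H. Farrell, Coverage error optimal confidence intervals for local polynomial regression, Bernoulli 28 (2022) 2998–3022.
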